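# STATIONARITY OF FILTER PATTERN SEARCH WITH SWEEPS FOR SMOOTH MIXED VARIABLE CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The filter pattern search algorithm of Abramson, Audet and Dennis for mixed variable problems may converge to a nonstationary point, even when the problem is smooth. We remove this defect by polling in sweeps around the points of a local filter, and by allowing the incumbent a constraint violation tied to the mesh size. The poll directions remain a fixed finite set, and objective values are only compared with one another. Suppose that the iterates are bounded and that, in the continuous variables, the objective is continuously differentiable and the constraints are real analytic (a locally Lipschitz Jacobian and a Łojasiewicz inequality suffice). Then either every limit point is an infeasible stationary point of the constraint violation, or every limit point is feasible and satisfies an asymptotic KKT condition. In the second case, no feasible limit of discrete neighbors is better, and those that tie satisfy the same condition. No constraint qualification is needed. Under a local error bound, these points are KKT points. For problems with Lipschitz derivatives on a compact domain, an approximate Fritz John point or an approximate stationary point of the violation is found within $O(\varepsilon^{-5}\log\varepsilon^{-1})$ evaluations.

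**Key words:** *pattern search, filter methods, mixed variable programming, categorical variables, sequential optimality conditions, Łojasiewicz inequality*

**Mathematics Subject Classification:** *65K05, 90C30, 90C56*

## 1 Introduction

We study a derivative-free filter algorithm for the mixed variable problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad C(x)\le 0. \tag{1.1}$$

A point $x=(x^c,x^d)$ has a continuous part $x^c\in\mathbb R^n$ and a categorical part $x^d$ taken from a finite set. For each $x^d$, the permitted values of $x^c$ form a polyhedron, which we call a *slice* of $X$. The functions $f$ and $C=(C_1,\dots,C_m)^T$ may take the value $+\infty$. An equality constraint may be entered as two inequalities. The constraint violation function and the feasible set are

$$h(x)=\|C(x)_+\|^2,\qquad \Omega=\{x\in X:h(x)=0\}.$$

Audet and Dennis extended pattern search to categorical variables in [6], and combined it with the filter of Fletcher and Leyffer [20] in [7]. Abramson, Audet and Dennis [2] merged the two methods to treat (1.1). Their main result on the objective [2, Corollary 5.18] concerns a limit $\hat p$ of a refining subsequence of best feasible points. It places $-\nabla f(\hat p)$ in the polar of a cone generated by some of the poll directions. This is weaker than the Karush-Kuhn-Tucker (KKT) condition, and the counterexamples in [7] show that the gap cannot be closed without changing the algorithm. Dennis, Price and Coope [17] obtain stationarity for a filter method in continuous variables, but use approximate constraint gradients; see the survey [19].

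One line of later work gives up the finite set of directions. It includes mesh adaptive direct search [8], the progressive barrier [9, 10], and their mixed variable versions [1, 11]. These methods use asymptotically dense directions, and their results concern refining subsequences. In [1, 8, 9, 11], stationarity for $f$ is derived from hypertangent directions, which do not exist when $\Omega$ has empty interior. The method of [5] accepts equality constraints, but its stationarity result is for inequalities.

Another line keeps finitely many directions and gives up the filter. It includes augmented Lagrangian methods [24, 18], penalty and barrier methods [26, 13], and the mixed integer method of Liuzzi, Lucidi and Rinaldi [25]. These combine numerical values of $f$ and $C$ in a merit function, and reach KKT points under constraint qualifications.

The present paper keeps both the filter and the finite set of directions. Our main result, Theorem 5.14, assumes bounded iterates, a continuously differentiable objective, and constraints with a locally Lipschitz Jacobian and a Łojasiewicz property. All analytic constraints qualify. Unless the limit points are infeasible stationary points of $h$, it strengthens the conclusions of [2] in three ways.

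- The polar cone condition is replaced by an asymptotic KKT condition, with no constraint qualification. This condition implies the KKT condition under a local error bound, and optimality on the slice for convex problems.
- The conclusion holds at every limit point of the iterates, not only along selected subsequences.
- No feasible limit of discrete neighbors is better than the limit point, even if the neighbors approaching it are all infeasible. When it ties, the optimality condition holds at that neighbor itself, and not at a limit of extended poll endpoints.

To our knowledge, these conclusions have not been obtained together for any derivative-free method for (1.1). We also know of no earlier KKT guarantee under nonlinear constraints for a pattern search that uses fixed directions and only compares objective values. The price is that iterations are more expensive than in [2], and that incumbents may be slightly infeasible.

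The analysis rests on one observation. The nondominated points of a finite set include a minimizer of every nondecreasing function of $(f,h)$. Polling around all of them therefore performs a pattern search step on all such functions at once, and a proof may choose its merit function after the run.

Several ingredients are borrowed. Polling around a list of nondominated points is the principle of direct multisearch [16], and Silva and Custódio [30] include the constraint violation among its objectives. Extended polls and local filters come from [6, 2], a decreasing threshold on $h$ from [9], and geometric rounding of a nondominated set from [29]. The merit function of Lemma 5.10 is due to Morrison [28] and was used for complexity bounds in [14]. The asymptotic KKT condition, and the use of a Łojasiewicz inequality on $h$ to reach it, go back to Andreani, Martínez and Svaiter [4], who studied a derivative-based method.

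Section 2 gives the optimality conditions, and Section 3 deals with the linear constraints. The algorithm is described in Section 4 and analyzed in Section 5.

**Notation.** Norms are Euclidean, and $b_+$ is the componentwise positive part of $b$. Distances, derivatives and convexity refer to the continuous variables within one slice. In particular, $x+\Delta d$ means $(x^c+\Delta d,x^d)$, and a convergent sequence eventually stays in one slice. Functions assumed differentiable at a point are taken to be defined on a neighborhood of it in $\mathbb R^n$. We write $F=(f,C)$, and $F'$, $C'$ for Jacobians. The tangent and normal cones to the slice at $x$ are $T_X(x)$ and $N_X(x)$.

## 2 Stationarity for Mixed Variables

The user supplies, for each $x\in X$, a finite set of neighbors $\mathcal N(x)\subset X$ containing $x$. The following notion is taken from [2, 6].

**Definition 2.1.** A point $x\in\Omega$ is a *local minimizer with respect to $\mathcal N$* if there is an $\varepsilon>0$ such that $f(x)\le f(v)$ for every $v\in\Omega$ within distance $\varepsilon$ of a point of $\mathcal N(x)$.

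At such a point no feasible neighbor is better, and each feasible neighbor with the same value is a local minimizer on its own slice. First-order conditions should therefore hold at all of these neighbors, as they do in [27] for linear constraints. To state them, let

$$\chi(x,g)=\operatorname{dist}(-g,N_X(x))=\max\{-g^Tv: v\in T_X(x),\ \|v\|\le1\}.$$

The function $\chi(x,\cdot)$ is sublinear and 1-Lipschitz.

A point $x\in\Omega$ is a *Fritz John point* if $\chi(x,\mu\nabla f(x)+C'(x)^T\lambda)=0$ for some nonzero $(\mu,\lambda)\ge0$ with $\lambda^TC(x)=0$. It is a *KKT point* if one can take $\mu=1$. The first condition is vacuous in the presence of equality constraints, and the second may fail at a minimizer. The next condition has neither drawback.

**Definition 2.2.** A point $\hat x\in\Omega$ is an *asymptotic KKT point* if there are $x_k\to\hat x$ in $X$ and $\rho_k\ge0$ such that

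$$\chi\big(x_k,\nabla f(\hat x)+\rho_k\nabla h(x_k)\big)\to0\quad\text{and}\quad\rho_kh(x_k)\to0. \tag{2.1}$$

With $\lambda_k=2\rho_kC(x_k)_+$, we have $\rho_k\nabla h(x_k)=C'(x_k)^T\lambda_k$ and $\sum_i|\lambda_{k,i}C_i(x_k)|=2\rho_kh(x_k)$. Thus (2.1) is a form of the complementary approximate KKT condition of [4]. It holds at every local minimizer of a continuously differentiable problem, by the usual argument of minimizing $f+\rho h+\|\cdot-\hat x\|^2$ near $\hat x$ and letting $\rho\to\infty$.

## 3 Polling under Linear Constraints

Following [23], we fix a finite set $D$ of unit vectors such that, for every $x\in X$, the cone $T_X(x)$ is generated by $D\cap T_X(x)$. Such a set exists, because only finitely many tangent cones occur and each is polyhedral. For bound constraints, the coordinate directions $\pm e_i$ will do.

The *poll points* of $x$ for the mesh size $\Delta$ are the points $x+\Delta d$, $d\in D$, that lie in $X$ and at which $F$ is finite. The next lemma converts information on poll directions into a bound on $\chi$. It is a variant of the estimates in [22].

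**Lemma 3.1.** There are constants $H\ge1$ and $\bar\Delta>0$ with the following property. For each $z\in X$ and $\Delta\in(0,\bar\Delta]$, there is a point $z'\in X$ with $\|z'-z\|\le H\Delta$ such that, for all $g\in\mathbb R^n$ and $\gamma\ge0$,

$$g^Td\ge-\gamma\ \text{ for all }d\in D\text{ with }z+\Delta d\in X\quad\Longrightarrow\quad\chi(z',g)\le H\gamma .$$

*Proof.* Write the slice of $z$ as $\{x:a_i^Tx\le b_i\text{ for all }i\}$ with unit vectors $a_i$. For an index set $I$, let $X_I$ be the face on which the constraints in $I$ are active. If $X_I$ is empty, then the minimum of $\max_{i\in I}(b_i-a_i^Tx)$ over the slice is positive, since a feasible bounded linear program attains its value. Choose $\bar\Delta$ smaller than all of these finitely many minima.

Let $I=\{i:b_i-a_i^Tz\le\Delta\}$. Then $X_I$ is nonempty. By Hoffman's theorem [21], the distance to a nonempty polyhedron is at most a constant times the largest residual of its defining system. Hence some $z'\in X_I$ satisfies $\|z'-z\|\le H\Delta$, with one constant $H$ for all faces. Each $d\in D\cap T_X(z')$ satisfies $a_i^Td\le0$ for $i\in I$, and the other constraints have slack greater than $\Delta$ at $z$. Thus $z+\Delta d\in X$.

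By Carathéodory's theorem, each $v\in T_X(z')$ with $\|v\|\le1$ is a nonnegative combination of linearly independent members of $D\cap T_X(z')$. Since $D$ is finite, we may enlarge $H$ so that the coefficients always sum to at most $H$. Then $-g^Tv\le H\gamma$. $\square$

## 4 The Sweeping Filter Algorithm

### 4.1 Filters

Given two criteria to be minimized, a *filter* of a finite set $V$ is a minimal subset that contains, for each $x\in V$, a point no worse than $x$ in both criteria. Among points with equal values, the oldest is kept.

The *main filter* is the filter of all evaluated points with finite values, feasible or not, for the criteria $(f,h)$. The *local filters* use the criteria $(f,\ell)$, where

$$\ell(x)=\left\lfloor\frac{\log(1+h(x)/\Delta)}{\log(1+\Delta)}\right\rfloor$$

is the *level* of $x$ for the current mesh size $\Delta$. A local filter holds at most one point of each level. Moreover, $\ell(z)\le\ell(x)$ implies $\Delta+h(z)\le(1+\Delta)(\Delta+h(x))$.

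### 4.2 Description of the Algorithm

An EXTENDED POLL from a point $y$ starts with $V^0=\{y\}$ and performs $1/\Delta$ *sweeps*. In sweep $j=0,1,\dots,1/\Delta-1$, the set $W^j$ of poll centers consists of the local filter of $V^j$ and a minimizer of $h$ over $V^j$. The set $V^{j+1}$ is obtained by adding to $V^j$ all poll points of all members of $W^j$. The following properties are immediate.

**P1:** Every point of $V^j$ is within distance $j\Delta$ of $y$.

**P2:** $W^j$ contains a minimizer of $h$ over $V^j$.

**P3:** For each $x\in V^j$, some $z\in W^j$ satisfies $f(z)\le f(x)$ and $h(z)\le h(x)+\Delta(\Delta+h(x))$.

The filter of $V^j$ for $(f,h)$ also satisfies P2 and P3. Rounding $h$ to levels serves only to bound the cost of a sweep.

Iterations are grouped in *stages* of constant mesh size. A point $x$ is *admissible* at iteration $k$ if $h(x)\le\Delta_k$.

> **Sweeping Filter Algorithm**
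>
> **Initialization.** Evaluate a point $p_0\in X$ at which $F$ is finite, choose a trigger $\xi>0$, and set $s=1$.
>
> For $k=0,1,2,\dots$, set $\Delta_k=4^{-s}$ and perform the following steps.
>
> 1. **SEARCH** (optional). Evaluate finitely many points of $X$.
> 2. **EXTENDED POLL.** Evaluate the points of $\mathcal N(p_k)$. Run an EXTENDED POLL from each $y\in\mathcal N(p_k)$ with $F(y)$ finite and $h(y)\le h(p_k)+\xi$. This includes $y=p_k$.
> 3. **Incumbent update.** Update the main filter. Let $p_{k+1}$ be its admissible point with least $f$ or, if it has none, its point with least $h$.
> 4. **Mesh update.** If $p_{k+1}=p_k$, or if stage $s$ has had $2^s$ iterations, increase $s$ by one.

Clearly $\Delta_k\to0$. Unlike [2], we need no rationality condition on $D$, and neighbors and SEARCH points need not lie on a lattice.

Apart from the optional SEARCH, the algorithm uses $f$ only through comparisons. The hypotheses on $f$ below may therefore be placed on any function that orders the points of $X$ in the same way, and the conclusions then hold for that function.

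## 5 Convergence Analysis

We first identify the limit points of interest and collect some tools. Results for $h$ and then for $f$ follow, in order of increasing smoothness. We make one standing assumption, as in [2].

**A1:** The incumbents $p_k$ lie in a compact subset of $X$.

### 5.1 Limit Points and Refining Subsequences

Let $h^*$ be the infimum of $h$ over all points with finite values evaluated during the run. In particular, $h^*=0$ if one of them is feasible.

**Proposition 5.1.** $\lim_k h(p_k)=h^*$.

*Proof.* Let $h_k$ be the least value of $h$ in the main filter after iteration $k$. Then $h_k\to h^*$ and $h^*\le h(p_{k+1})\le\max\{\Delta_k,h_k\}$. $\square$

Let $v_k$ be the least value of $f$ among the admissible points known at the end of iteration $k$, with $v_k=\infty$ if there are none. When it is finite, $v_k=f(p_{k+1})$. The *gain* of iteration $k$ is

$$g_k=f(p_k)-\min\{f(p_k),v_k\}\ge0.$$

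**Definition 5.2.** A subsequence $\{p_k\}_{k\in K}$ is *refining* if $\lim_{k\in K}g_k=0$. A point $\hat y$ is a *limit neighbor* of $\hat p$ along an infinite index set $K$ if $\lim_{k\in K}p_k=\hat p$ and $\lim_{k\in K}y_k=\hat y$ for some $y_k\in\mathcal N(p_k)$.

Every limit point is a limit neighbor of itself. We call $\mathcal N$ *inner semicontinuous* if, whenever $x_k\to x$, each point of $\mathcal N(x)$ is a limit of points $y_k\in\mathcal N(x_k)$. In that case, all points of $\mathcal N(\hat p)$ are limit neighbors of $\hat p$.

**Proposition 5.3.** If $\{f(p_k)\}$ is bounded, then there is a convergent refining subsequence.

*Proof.* Let the values $f(p_k)$ lie in an interval of length $B$. If stage $s$ ends with $p_{k+1}=p_k$, its last gain is zero. Otherwise it has $2^s$ iterations. The gains are zero before the first iteration of the stage with $v_k<\infty$. After that iteration, $f(p_{k+1})\le f(p_k)$ for the rest of the stage. The gains therefore sum to at most $B$, and one of them is at most $2^{-s}B$. Select one such iteration in each stage and apply A1. $\square$

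### 5.2 Background for Optimality Results

If $\varphi$ is Lipschitz near $\hat x$ and $d\in T_X(\hat x)$, its Clarke derivative [15] relative to $X$ is

$$\varphi^\circ(\hat x;d)=\limsup_{\substack{x\to\hat x,\ t\downarrow0\\ x,\ x+td\in X}}\frac{\varphi(x+td)-\varphi(x)}{t}.$$

The function is *strictly differentiable* at $\hat x$ if $\varphi(x')-\varphi(x)=\nabla\varphi(\hat x)^T(x'-x)+o(\|x'-x\|)$ as $x,x'\to\hat x$. It is then Lipschitz near $\hat x$, and $\varphi^\circ(\hat x;d)=\nabla\varphi(\hat x)^Td$. Since the slices are polyhedra, each $d\in T_X(\hat x)$ satisfies $x+td\in X$ for all $x\in X$ near $\hat x$ and all small $t>0$.

The following lemma will be applied to several merit functions, none of which the algorithm needs to know.

**Lemma 5.4.** Consider an EXTENDED POLL, a real function $\phi$ on the points that it generates, and integers $0\le j_0<j_1\le1/\Delta$. Put $m_j=\min_{V^j}\phi$ and let $e\ge0$. Suppose that for $j_0\le j<j_1$ there is a point $z_j\in W^j$ with $\phi(z_j)\le m_j+e\Delta$. Then one of these points, $z$, satisfies

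$$\frac{\phi(z+\Delta d)-\phi(z)}{\Delta}\ge-e-\frac{m_{j_0}-m_{j_1}}{(j_1-j_0)\Delta}$$

at all of its poll points $z+\Delta d$.

*Proof.* Choose $j$ with $m_j-m_{j+1}\le(m_{j_0}-m_{j_1})/(j_1-j_0)$. The poll points of $z_j$ belong to $V^{j+1}$, so $\phi\ge m_{j+1}$ at each of them. $\square$

**Definition 5.5.** The constraints have the *Łojasiewicz property* at $\hat x\in\Omega$ if $C'$ exists and is Lipschitz near $\hat x$, and there are $\kappa>0$ and $\theta\in[\frac12,1)$ such that

$$\chi(x,\nabla h(x))\ge\kappa\,h(x)^\theta\quad\text{for all }x\in X\text{ near }\hat x. \tag{5.1}$$

They satisfy a *local error bound* at $\hat x$ if $\operatorname{dist}(x,\Omega)\le\tau\sqrt{h(x)}$ for some $\tau>0$ and all $x\in X$ near $\hat x$.

When $C'$ is Lipschitz near $\hat x$, so are $h$, $\sqrt h$ and $\nabla h=2C'^TC_+$. The error bound is a weak constraint qualification, which holds for affine constraints and under the Mangasarian-Fromovitz condition. The Łojasiewicz property is not a constraint qualification, as part (a) below shows. Part (b) is known; see [3].

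**Proposition 5.6.** Let $C'$ be Lipschitz near $\hat x\in\Omega$.

(a) If $C$ is real analytic or semialgebraic near $\hat x$, then the Łojasiewicz property holds at $\hat x$.

(b) If a local error bound holds at $\hat x$, then (5.1) holds with $\theta=\frac12$.

*Proof.* (a) We use [12, Theorem 3.1]. Let $\varphi$ be subanalytic, with closed domain, and continuous on that domain, and let $\hat x$ be a critical point of $\varphi$. The theorem states that $\operatorname{dist}(0,\partial\varphi(x))\ge\kappa|\varphi(x)-\varphi(\hat x)|^\theta$ for some $\kappa>0$, some $\theta\in[0,1)$, and all $x$ in the domain near $\hat x$ with $\varphi(x)\ne\varphi(\hat x)$. Here $\partial$ is the limiting subdifferential.

Take $\varphi=h$ on the intersection of the slice with a small closed cube centered at $\hat x$, and $\varphi=\infty$ elsewhere. This function is subanalytic and is minimized at $\hat x$, and $\partial\varphi=\nabla h+N_X$ near $\hat x$. Since $h\le1$ near $\hat x$, we may increase $\theta$ so that $\theta\ge\frac12$.

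(b) Let $x\in X$ be near $\hat x$ with $c=\sqrt{h(x)}>0$. Let $\bar x$ be a nearest feasible point, and let $L$ be a Lipschitz constant for $C'$. For small $c$,

$$\nabla h(x)^T(\bar x-x)\le2C(x)_+^T\big(C(\bar x)-C(x)\big)+Lc\|\bar x-x\|^2\le-2c^2+L\tau^2c^3\le-c^2 .$$

Since $\bar x-x\in T_X(x)$ and $\|\bar x-x\|\le\tau c$, we get $\chi(x,\nabla h(x))\ge c/\tau$. $\square$

**Proposition 5.7.** Let $\hat x$ be an asymptotic KKT point, with $C'$ Lipschitz near $\hat x$.

(a) If a local error bound holds at $\hat x$, then $\hat x$ is a KKT point.

(b) If $f$ and all $C_i$ are convex on the slice of $\hat x$, then $\hat x$ minimizes $f$ over the feasible points of that slice.

*Proof.* (a) By Proposition 5.6(b) and (2.1),

$$\kappa\rho_k\sqrt{h(x_k)}\le\chi(x_k,\rho_k\nabla h(x_k))\le\|\nabla f(\hat x)\|+o(1).$$

Hence $\lambda_k=2\rho_kC(x_k)_+$ is bounded. Any limit point $\lambda$ is nonnegative and vanishes on the inactive constraints. Since $N_X(x_k)\subseteq N_X(\hat x)$ for large $k$, (2.1) gives $\chi(\hat x,\nabla f(\hat x)+C'(\hat x)^T\lambda)=0$.

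(b) Let $x$ be a feasible point of the slice. The function $h$ is convex there, so $\nabla h(x_k)^T(x-x_k)\le h(x)-h(x_k)\le0$. Therefore

$$\nabla f(\hat x)^T(x-x_k)\ge\big(\nabla f(\hat x)+\rho_k\nabla h(x_k)\big)^T(x-x_k)\ge-o(1).$$

In the limit, $\nabla f(\hat x)^T(x-\hat x)\ge0$, and convexity gives $f(x)\ge f(\hat x)$. $\square$

### 5.3 Results for the Constraint Violation Function

The first result applies to all limit points, whether or not the subsequence is refining.

**Theorem 5.8.** Let $\hat y$ be a limit neighbor of a limit point of $\{p_k\}$. Suppose that $f$ is finite and $C$ is Lipschitz near $\hat y$. Then $h(\hat y)\ge h^*$. If $h(\hat y)=h^*$, then $h^\circ(\hat y;d)\ge0$ for all $d\in D\cap T_X(\hat y)$. If in addition $C$ is strictly differentiable at $\hat y$, then $\chi(\hat y,\nabla h(\hat y))=0$.

*Proof.* The neighbors $y_k\to\hat y$ are evaluated, so $h(\hat y)=\lim h(y_k)\ge h^*$. Suppose that equality holds. By Proposition 5.1, an EXTENDED POLL is run from $y_k$ for all large $k$ in the subsequence. Put $b_k=h(y_k)-h^*+\Delta_k$, which is positive and tends to zero.

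By P2, Lemma 5.4 applies with $\phi=h$, $e=0$, $j_0=0$ and $j_1=\lceil\sqrt{b_k}/\Delta_k\rceil$. It gives a point $z_k$ at whose poll points the difference quotients of $h$ are at least $-\sqrt{b_k}$. By P1, $z_k\to\hat y$. For $d\in D\cap T_X(\hat y)$ and large $k$, the point $z_k+\Delta_kd$ is a poll point, so $h^\circ(\hat y;d)\ge0$. The last claim follows because $h$ inherits strict differentiability from $C$, and these directions generate $T_X(\hat y)$. $\square$

Near a point with the Łojasiewicz property, the sweeps reach a violation well below the tolerance $\Delta$ after traveling only a short distance.

**Lemma 5.9.** Suppose that the Łojasiewicz property holds at $\hat x\in\Omega$ with exponent $\theta$, and that $f$ is finite near $\hat x$. Then there are a neighborhood $U$ of $\hat x$ and a constant $M$ such that, for all sufficiently small $\Delta$, every EXTENDED POLL from a point $y\in U\cap X$ has an index $j$ with

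$$j\Delta\le Mh(y)^{1-\theta}\le\tfrac12\qquad\text{and}\qquad\min_{V^j}h\le M\Delta^{1/\theta}.$$

*Proof.* Choose $R\in(0,\frac12]$ and $L>0$ such that, within distance $2R$ of $\hat x$, (5.1) holds, $f$ is finite, and $\sqrt h$ and $\nabla h$ are $L$-Lipschitz. Let $\Delta\le\min\{\bar\Delta,R/H\}$. Choose $M$ so large that

$$\sqrt M\ge2LH,\qquad\kappa M^\theta\ge16LH,\qquad(1-\theta)\kappa M\ge8H.$$

Choose $U$ so that $\|y-\hat x\|+Mh(y)^{1-\theta}\le R$ for $y\in U\cap X$. Write $\eta_j=\min_{V^j}h$.

Suppose that $j\Delta\le Mh(y)^{1-\theta}$ and $\eta_j>M\Delta^{1/\theta}$. We claim that

$$\eta_j^{1-\theta}-\eta_{j+1}^{1-\theta}\ge\Delta/M. \tag{5.2}$$

Sweep $j$ is performed, since $j\Delta\le\frac12$. Let $z\in W^j$ satisfy $h(z)=\eta_j$. By P1, $\|z-\hat x\|\le R$. Put $\gamma=(\eta_j-\eta_{j+1})/\Delta\ge0$. Whenever $d\in D$ and $z+\Delta d\in X$, we have $h(z+\Delta d)\ge\eta_{j+1}$, and hence $\nabla h(z)^Td\ge-\gamma-L\Delta$. With $z'$ from Lemma 3.1,

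$$\kappa h(z')^\theta\le\chi(z',\nabla h(z'))\le H\gamma+2LH\Delta .$$

Since $\theta\ge\frac12$ and $\Delta\le1$, we have $\sqrt{\eta_j}\ge\sqrt M\Delta\ge2LH\Delta$. Thus $\sqrt{h(z')}\ge\sqrt{\eta_j}/2$, and so $h(z')^\theta\ge\eta_j^\theta/4$. Also, $2LH\Delta\le\kappa M^\theta\Delta/8\le\kappa\eta_j^\theta/8$. It follows that $\gamma\ge\kappa\eta_j^\theta/(8H)$. By concavity of $t\mapsto t^{1-\theta}$, the left side of (5.2) is at least $(1-\theta)\eta_j^{-\theta}\gamma\Delta\ge\Delta/M$. This proves the claim.

Summing (5.2) shows, by induction on $j$, that $j\Delta\le Mh(y)^{1-\theta}$ whenever $\eta_i>M\Delta^{1/\theta}$ for all $i<j$. Hence there is a first index $j$ with $\eta_j\le M\Delta^{1/\theta}$, and it satisfies the stated bound. $\square$

### 5.4 Results for the Objective Function

We begin with an estimate that needs no smoothness. For vectors $b$ and $u$ with $b_+\ne0$,

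$$\|(b+u)_+\|\le\|b_++u\|\le\|b_+\|+\frac{b_+^Tu}{\|b_+\|}+\frac{\|u\|^2}{2\|b_+\|}. \tag{5.3}$$

The first inequality holds because $b+u\le b_++u$, and the second by concavity of the square root.

**Lemma 5.10.** Suppose that an EXTENDED POLL is run from $y$ at iteration $k$. Put $\Delta=\Delta_k$, $\sigma=\sqrt\Delta$ and

$$a=(f(y)-f(p_k))_++\sqrt{h(y)}+g_k+\sigma .$$

For each $r\in(0,1]$, it generates a point $z$ with $\|z-y\|\le r$ and $\sqrt{h(z)}\le2a$ that has the following property. There is a unit vector $w=(\mu,\lambda)\ge0$, with $\lambda=C(z)_+/\nu$ for some $\nu\ge\sigma$, such that at every poll point of $z$,

$$\frac{w^T\big(F(z+\Delta d)-F(z)\big)}{\Delta}\ge-a-\frac ar-\frac{\|F(z+\Delta d)-F(z)\|^2}{2\sigma\Delta}. \tag{5.4}$$

*Proof.* Let $t=\min\{f(p_k),v_k\}-\sigma$ and $\phi=\big((f-t)_+^2+h\big)^{1/2}$. Then $\phi(y)\le a$. Every generated point has $\phi\ge\sigma$: if it is admissible then $f\ge v_k\ge t+\sigma$, and otherwise $h>\sigma^2$. Thus $\sigma\le m_j\le a$ for all $j$.

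Applying P3 to a minimizer of $\phi$ over $V^j$ gives $z_j\in W^j$ with

$$\phi(z_j)^2\le m_j^2+\Delta(\Delta+m_j^2)\le(1+2\Delta)m_j^2 .$$

Hence $\phi(z_j)\le m_j+a\Delta\le2a$. Apply Lemma 5.4 with $e=a$, $j_0=0$ and $j_1=\lceil r/\Delta\rceil$. It gives a point $z$, within distance $(j_1-1)\Delta\le r$ of $y$, at which the difference quotients of $\phi$ are at least $-a-a/r$. Set $b=(f(z)-t,C(z))$, $\nu=\|b_+\|=\phi(z)$ and $w=b_+/\nu$. Then (5.3), with $u=F(z+\Delta d)-F(z)$, yields (5.4). $\square$

For Lipschitz functions, this produces one set of multipliers that serves all poll directions.

**Theorem 5.11.** Let $\hat y\in\Omega$ be a limit neighbor of $\hat p$ along a refining subsequence, with $f(\hat y)\le f(\hat p)$. Suppose that $f$ is lower semicontinuous at $\hat p$ and that $F$ is Lipschitz near $\hat y$. Then there is a nonzero $(\mu,\lambda)\ge0$ with $\lambda^TC(\hat y)=0$ and

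$$(\mu f+\lambda^TC)^\circ(\hat y;d)\ge0\quad\text{for all }d\in D\cap T_X(\hat y).$$

If $F$ is strictly differentiable at $\hat y$, then $\hat y$ is a Fritz John point.

*Proof.* We work along the subsequence. Since $h(y_k)\to0$, an EXTENDED POLL is run from $y_k$ for large $k$. Since $\lim f(y_k)\le f(\hat p)\le\liminf f(p_k)$, the numbers $a_k$ of Lemma 5.10 tend to zero. Taking $r=\sqrt{a_k}$, we obtain $z_k\to\hat y$ and unit vectors $w_k$. We may assume that $w_k\to w=(\mu,\lambda)$. If $C_i(\hat y)<0$, then $C_i(z_k)<0$ for large $k$, so $\lambda_i=0$.

Let $d\in D\cap T_X(\hat y)$, and let $L$ be a Lipschitz constant for $F$ near $\hat y$. For large $k$, (5.4) applies to $d$, and its right side is at least $-a_k-\sqrt{a_k}-L^2\sqrt{\Delta_k}/2$. Replacing $w_k$ by $w$ changes its left side by at most $L\|w_k-w\|$. Hence $(w^TF)^\circ(\hat y;d)\ge0$. The last claim follows because these directions generate $T_X(\hat y)$. $\square$

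Theorem 5.11 says nothing about $f$ when $\mu=0$. The next theorem covers such degenerate points as well. It follows two merit functions through the same sweeps: first $h$, and then a quadratic penalty function.

**Theorem 5.12.** Let $\hat y\in\Omega$ be a limit neighbor of $\hat p$ along a refining subsequence. Suppose that $f$ is lower semicontinuous at $\hat p$ and strictly differentiable at $\hat y$, and that the Łojasiewicz property holds at $\hat y$. Then $f(\hat y)\ge f(\hat p)$. If $f(\hat y)=f(\hat p)$, then $\hat y$ is an asymptotic KKT point.

*Proof.* We work along the subsequence, with $k$ large, so that an EXTENDED POLL is run from $y_k$. The sets $V^j$ and $W^j$ refer to this poll. Let $L>0$ be a Lipschitz constant for $f$, $h$ and $\nabla h$ near $\hat y$.

Lemma 5.9 gives an index $j_k$ and a point $q_k\in V^{j_k}$ with

$$j_k\Delta_k\to0,\qquad h(q_k)\le\omega_k\Delta_k,\qquad\text{where }\omega_k=M\Delta_k^{1/\theta-1}\to0 .$$

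Thus $q_k\to\hat y$, and $q_k$ is admissible. Consequently,

$$f(p_k)-g_k\le v_k\le f(q_k). \tag{5.5}$$

Taking limits gives $f(\hat p)\le f(\hat y)$.

Suppose now that $f(\hat p)=f(\hat y)$. By (5.5), the nonnegative numbers $\delta_k=f(q_k)-v_k$ tend to zero. Let $r_k$ be the least positive multiple of $\Delta_k$ that is at least $\max\{\sqrt{\delta_k},j_k\Delta_k\}$. Then $r_k\to0$. Define

$$j_k'=j_k+r_k/\Delta_k,\qquad\rho_k=3Lr_k/\Delta_k,\qquad\phi=f+\rho_kh .$$

For large $k$ we have $j_k'\le1/\Delta_k$ and $\omega_k\le1$. By P1, all points of $V^{j_k'}$ are within distance $3r_k$ of $q_k$, so

$$f\ge f(q_k)-3Lr_k\quad\text{on }V^{j_k'}. \tag{5.6}$$

We first bound the total decrease of $\phi$. An admissible point of $V^{j_k'}$ has $\phi\ge f\ge v_k$. An inadmissible one has $\rho_kh>3Lr_k$, so (5.6) gives $\phi\ge f(q_k)\ge v_k$. On the other hand, $\phi(q_k)\le f(q_k)+3Lr_k\omega_k$. In the notation of Lemma 5.4,

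$$\frac{m_{j_k}-m_{j_k'}}{r_k}\le\frac{\delta_k}{r_k}+3L\omega_k\le\sqrt{\delta_k}+3L\omega_k .$$

We next bound the loss due to rounding. Let $j_k\le j<j_k'$, and let $x$ minimize $\phi$ over $V^j$. From $\phi(x)\le\phi(q_k)$ and (5.6), we get $\rho_kh(x)\le6Lr_k$. By P3, some $z_j\in W^j$ satisfies $f(z_j)\le f(x)$ and

$$\rho_kh(z_j)\le\rho_kh(x)+\Delta_k\big(\rho_k\Delta_k+\rho_kh(x)\big)\le\rho_kh(x)+9Lr_k\Delta_k .$$

Lemma 5.4 therefore applies with $e=9Lr_k$. Denote the point that it provides by $\zeta_k$. Then $\zeta_k\to\hat y$, $\rho_kh(\zeta_k)\le15Lr_k$, and

$$\frac{\phi(\zeta_k+\Delta_kd)-\phi(\zeta_k)}{\Delta_k}\ge-9Lr_k-\sqrt{\delta_k}-3L\omega_k$$

for all $d\in D$ with $\zeta_k+\Delta_kd\in X$.

The difference quotient of $f$ equals $\nabla f(\hat y)^Td+o(1)$, by strict differentiability. That of $\rho_kh$ differs from $\rho_k\nabla h(\zeta_k)^Td$ by at most $L\rho_k\Delta_k=3L^2r_k$. Hence $(\nabla f(\hat y)+\rho_k\nabla h(\zeta_k))^Td\ge-o(1)$ for all of these directions. Lemma 3.1 gives points $x_k\in X$ with $\|x_k-\zeta_k\|\le H\Delta_k$ and

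$$\chi\big(x_k,\nabla f(\hat y)+\rho_k\nabla h(\zeta_k)\big)\to0 .$$

Moving from $\zeta_k$ to $x_k$ changes each of $\rho_kh$ and $\rho_k\nabla h$ by at most $LH\rho_k\Delta_k$, which tends to zero. This proves (2.1). $\square$

Under the Łojasiewicz property, there is no need to select a subsequence.

**Theorem 5.13.** Suppose that every limit point of $\{p_k\}$ is feasible and has the Łojasiewicz property, and that $f$ is Lipschitz near each of them. Then $\{f(p_k)\}$ converges and $g_k\to0$. In particular, every subsequence is refining.

*Proof.* The set of limit points is compact. Cover it by finitely many open neighborhoods $U$ from Lemma 5.9. Take each so small that $f$ is Lipschitz on a ball containing $U$ and the points that the lemma provides from $U$. Let $\theta$, $M$ and $L$ be the largest of the corresponding exponents, constants and Lipschitz constants.

For large $k$, the point $p_k$ lies in one of these neighborhoods, $h(p_k)\le1$, and $M\Delta_k^{1/\theta}\le\Delta_k$. The EXTENDED POLL from $p_k$ then finds an admissible point within distance $Mh(p_k)^{1-\theta}$. Hence

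$$h(p_{k+1})\le\Delta_k\qquad\text{and}\qquad f(p_{k+1})=v_k\le f(p_k)+LMh(p_k)^{1-\theta}.$$

Let $k$ be large enough for this to hold at $k-1$ also. If $\Delta_k=\Delta_{k-1}$, then $p_k$ is admissible, and $f(p_{k+1})\le f(p_k)$. Otherwise $k$ is the first iteration of a stage $s$, and $f$ increases by at most $LM4^{-(s-1)(1-\theta)}$. These increases have a finite sum, and $\{f(p_k)\}$ is bounded below, so it converges. Finally, $g_k=(f(p_k)-f(p_{k+1}))_+\to0$. $\square$

We can now state the main result.

**Theorem 5.14.** Assume A1. Suppose that, on each slice, $f$ is continuously differentiable and $C$ has a locally Lipschitz Jacobian. Suppose also that the Łojasiewicz property holds at every feasible point, as it does if $C$ is real analytic or semialgebraic. Let $\hat p$ be any limit point of $\{p_k\}$, and let $\hat y$ be any limit neighbor of $\hat p$.

1. If $h^*>0$, then $h(\hat p)=h^*\le h(\hat y)$. The point $\hat p$ is stationary for $h$ on its slice, and so is $\hat y$ if $h(\hat y)=h^*$.
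2. If $h^*=0$, then $\hat p$ is feasible, $f(\hat p)=\lim_kf(p_k)$, and the following hold.

   (a) $\hat p$ is an asymptotic KKT point.

   (b) If $\hat y$ is feasible, then $f(\hat y)\ge f(\hat p)$. In case of equality, $\hat y$ is an asymptotic KKT point.

   (c) Each asymptotic KKT point in (a) and (b) at which a local error bound holds is a KKT point.

   (d) If $\mathcal N$ is inner semicontinuous, and $f$ and all $C_i$ are convex on each slice, then $\hat p$ is a local minimizer with respect to $\mathcal N$.

*Proof.* Proposition 5.1 gives $h(\hat p)=h^*$, and part 1 follows from Theorem 5.8.

If $h^*=0$, all limit points are feasible. By Theorem 5.13, $\{f(p_k)\}$ converges and every subsequence is refining. Theorem 5.12 then gives (b), and (a) is the case $\hat y=\hat p$. Proposition 5.7(a) gives (c).

For (d), let $y\in\mathcal N(\hat p)$, which is a limit neighbor. If $y$ is infeasible, no feasible point is near it. If $f(y)>f(\hat p)$, then $f>f(\hat p)$ near $y$. By (b), the only remaining case is that $y$ is an asymptotic KKT point with $f(y)=f(\hat p)$. Proposition 5.7(b) then gives $f\ge f(\hat p)$ at all feasible points of its slice. $\square$

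In the two examples below there are no categorical variables, $\mathcal N(x)=\{x\}$, $X=[0,1]^2$, $D=\{\pm e_1,\pm e_2\}$ and $p_0=(0,0)$.

**Example 5.15.** Let $f(x)=-x_1-x_2$ and $C(x)=(x_1-x_2)^2$. Every feasible point is a Fritz John point, the feasible set has empty interior, and every poll point of a feasible point is infeasible. Nevertheless, Theorem 5.14 shows that $p_k$ converges to the solution $(1,1)$.

**Example 5.16.** The tolerance on $h$ cannot be dispensed with. Let $f(x)=-x_1$ and

$$C_1(x)=-C_2(x)=\beta(1+x_1)(x_2-\tfrac13),\qquad\beta>0.$$

Suppose that admissibility is redefined as $h\le\alpha\Delta_k^2$ with $0\le\alpha<\beta^2/9$. The value $\alpha=0$ corresponds to the best feasible point of [2]. Suppose also that any SEARCH points lie on the current mesh $4^{-s}\mathbb Z^2$.

On the part of this mesh in $X$, the least value of $h$ is $\beta^2\Delta_k^2/9$, so no point is ever admissible. This value is attained only at $(0,(1-4^{-s})/3)$, which is a poll point of the corresponding point for stage $s-1$. Hence $p_k\to(0,\frac13)$. This point maximizes $f$ on $\Omega$ and is not a KKT point, although the constraints are polynomial and satisfy an error bound.

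### 5.5 Number of Function Evaluations

The sweeps do not amount to an enumeration of the mesh. Their cost is polynomial in the accuracy, with an exponent that does not depend on $n$ or $m$. No Łojasiewicz property is needed here.

**Theorem 5.17.** Suppose that $X$ is compact, that $F'$ is Lipschitz on each slice, that $|\mathcal N(x)|\le N$ for all $x$, and that the SEARCH is empty. Let $\varepsilon\in(0,\frac12]$. Within $O(N|D|\,\varepsilon^{-5}\log\varepsilon^{-1})$ evaluations, the algorithm evaluates a point $z$ with the following property. There are a point $z'\in X$ with $\|z'-z\|\le\varepsilon$ and a unit vector $(\mu,\lambda)\ge0$, with $\lambda$ a multiple of $C(z)_+$, such that

$$\chi\big(z',\mu\nabla f(z)+C'(z)^T\lambda\big)\le\varepsilon,\qquad\text{and}\qquad\|C(z)_+\|\le\varepsilon\ \text{ or }\ \mu=0 .$$

If (5.1) holds on all of $X$ with $\theta=\frac12$, then $\mu$ can be taken to be bounded away from zero independently of $\varepsilon$, so that $z$ is an approximate KKT point. The implied constants depend on $F$, $X$ and $D$.

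*Proof.* Let $B$ bound both $\sqrt h$ and the oscillation of $f$ on $X$. Let $L$ be a Lipschitz constant for $F$ and $F'$ on each slice. Consider a stage $s$ with $\Delta=4^{-s}\le\bar\Delta$, and put $\sigma=2^{-s}$.

Call iteration $k$ of *type 1* if $p_k$ is admissible, and define its progress to be $g_k$. Call it of *type 2* if $v_k=\infty$, and define its progress to be $\sqrt{h(p_k)}-\sqrt{h(p_{k+1})}$. The stage consists of iterations of type 2, then at most one iteration of neither type, then iterations of type 1. Progress is nonnegative, and sums to at most $B$ over each type. If the stage ends with $p_{k+1}=p_k$, its last iteration has one of the two types and zero progress. Otherwise it has $2^s$ iterations. In both cases, some iteration $k$ has progress at most $2B/(2^s-1)\le4B\sigma$.

If $k$ is of type 1, apply Lemma 5.10 with $y=p_k$ and $r=1$. Here $a\le(2+4B)\sigma$, so the resulting point has $\|C(z)_+\|=O(\sigma)$.

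If $k$ is of type 2, apply Lemma 5.4 to the EXTENDED POLL from $p_k$, with $\phi=\sqrt h$, $e=0$, $j_0=0$ and $j_1=1/\Delta$. The resulting point $z$ has $\nu=\sqrt{h(z)}>\sigma$ and difference quotients at least $-4B\sigma$. Take $w=(0,C(z)_+/\nu)$ and use (5.3) with $b=C(z)$.

In both cases, $w^T(F(z+\Delta d)-F(z))/\Delta\ge-O(\sigma)$ at all poll points, because $L^2\Delta/(2\sigma)=O(\sigma)$. By Taylor's theorem, $w^TF'(z)d\ge-O(\sigma)$ for the same directions. Lemma 3.1 gives $z'$ with $\|z'-z\|\le H\Delta$ and $\chi(z',F'(z)^Tw)=O(\sigma)$. It therefore suffices to complete a stage with $2^s=O(1/\varepsilon)$.

In stage $i$ there are $O(i\,4^i)$ levels, so a sweep costs $O(|D|\,i\,4^i)$ evaluations. The stage has at most $2^i$ iterations, each with at most $N$ extended polls of $4^i$ sweeps. The first $s$ stages thus cost $O(N|D|\,s\,32^s)$ evaluations, which is the stated bound.

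For the last claim, note that $C'(z)^T\lambda=\nabla h(z)/(2\nu)$ with $\nu\ge\sigma$. Applying (5.1) at $z'$ gives $\chi(z',\nabla h(z))\ge\kappa\sqrt{h(z)}-O(\Delta)$. Hence

$$\tfrac12\kappa\|\lambda\|-O(\sigma)\le\chi\big(z',C'(z)^T\lambda\big)\le L\mu+O(\sigma).$$

Since $\|\lambda\|\ge1-\mu$, we obtain $\mu\ge\kappa/(\kappa+2L)-O(\sigma)$. This is bounded away from zero once $s$ exceeds a constant. $\square$

### 5.6 Conclusions

Under A1, the Sweeping Filter Algorithm has the following hierarchy of convergence results.

- With no smoothness, $h(p_k)$ converges to the infimum of the violations encountered.
- If $f$ is finite and $C$ is Lipschitz near a limit point, the Clarke derivatives of $h$ there are nonnegative in all poll directions tangent to $X$.
- If $F$ is Lipschitz near a feasible limit of a refining subsequence, the same holds for a single Lagrangian function. If $F$ is strictly differentiable there, the limit is a Fritz John point.
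- If $f$ is continuously differentiable, $C$ is analytic and $h^*=0$, then every limit point is an asymptotic KKT point. No feasible limit neighbor is better, and those that tie are asymptotic KKT points. Analyticity may be replaced by a locally Lipschitz Jacobian and the Łojasiewicz property.
- In that setting, a local error bound gives KKT points. Convexity on the slices, with inner semicontinuous neighborhoods, gives local minimizers in the mixed variable sense.

Thus neither a finite set of directions nor the use of comparisons in place of a merit function prevents a filter pattern search from reaching stationary points. These results concern the modified algorithm, and the counterexamples to the original one remain valid. We do not claim that the exponent in Theorem 5.17 is optimal, or that it competes with the bounds for methods that model derivatives. The practical efficiency of the sweeps has not been tested.
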